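\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{A Short Proof of the Agnostic Upper Bound\\ for Low-Rank MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dann, Mansour, Mohri, Sekhari and Sridharan showed that in an MDP with rank $d$, horizon $H$ and $K$ actions, one can compete with any finite policy class $\Pi$ up to error $\varepsilon$ using $\wt O_d(H^{4d}K^{3d}\log|\Pi|/\varepsilon^2)$ episodes. Their algorithm fits an autoregression to the first few expected rewards of each policy, and most of their proof is spent on the error of extrapolating it. We bound this error in a few lines. Its generating function is a ratio of polynomials of degree at most $2d$, and the fitting step forces the numerator to be small. This proves their main theorem for the same algorithm, with smaller constants. The argument also shows that a shorter fitting window reduces $K^{3d}$ to $K^{2d}$, and it yields their spectrum-adaptive upper bound.
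\end{abstract}

\section{Introduction}

In agnostic Reinforcement Learning (RL), the learner must do nearly as well as the best policy in a given class $\Pi$, and no value function or model is assumed to be realizable. For general MDPs with many observations, this can take a number of episodes that is exponential in the horizon $H$. The main theorem of \citet[Theorem~1]{dann2021} shows that low rank removes this obstacle. If every policy in $\Pi$ induces a transition matrix of rank at most $d$, then for fixed $d$ the sample complexity is polynomial in $H$, in $\log|\Pi|$ and in the number of actions.

Their algorithm is easy to describe. It estimates the expected rewards of a policy over the first $3d$ steps, fits a linear recurrence of order $d$, and runs the recurrence up to time $H$. The analysis of the last two steps is much longer, and takes nine lemmas (their Lemmas~3 and~5--12). These involve two families of symmetric polynomials, an extension of the Cayley--Hamilton theorem, companion matrices, and a separate induction for the first $3d$ predictions. Can the extrapolation error be read directly from the quantity that the algorithm minimizes?

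\paragraph{Our Contributions:} We show that it can.
\begin{itemize}
\item We replace the nine lemmas by one (Lemma~\ref{lem:ep}), whose proof multiplies the error by two polynomials and then divides by them again. The whole proof of the main theorem is in Appendix~\ref{app:proofs}. The only outside results it uses are the ordinary Cayley--Hamilton theorem and Bernstein's inequality.
\item The bound improves. The factor $d^3(128e^2H/d)^{2d}$ reached by the original proof becomes $d(3eH/d)^{2d}$, and $2d$ estimated rewards suffice in place of $3d$.
\item The same computation gives the upper bound that adapts to the eigenspectrum, which originally needed a separate analysis with a matrix perturbation argument.
\end{itemize}

\section{Problem Setup}

We work in the model of \citet{dann2021}. The MDP has a finite observation space $\mathcal X$, $K$ actions, a transition kernel $T(x'\mid x,a)$ and mean rewards $r(x,a)\in[0,1]$. An episode starts at $x_0\sim\mu_0$ and continues with $(x_h,a_h,r_h)$ for $h=1,\dots,H$. A policy $\pi$, possibly randomized, induces a transition matrix and a reward vector,
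\[
[T^\pi]_{x',x}=\sum_a\pi(a\mid x)\,T(x'\mid x,a),
\qquad
\nu^\pi(x)=\sum_a\pi(a\mid x)\,r(x,a).
\]
We keep the indexing of the original analysis: under $\pi$ the observation $x_h$ has law $(T^\pi)^h\mu_0$, and the first action that affects the episode is $a_1$. (A controlled transition out of $x_0$ is discussed at the end of Section~\ref{sec:upper}.) The expected rewards and the value of $\pi$ are
\[
R^\pi_h=\langle\nu^\pi,(T^\pi)^h\mu_0\rangle,
\qquad
V^\pi=\sum_{h=1}^H R^\pi_h\in[0,H].
\]
The first formula defines $R^\pi_h$ for every $h\ge1$, also beyond the horizon.

\begin{assumption}[Low rank]\label{ass:rank}
The class $\Pi$ is finite, and $T^\pi$ has rank at most $d$ for each $\pi\in\Pi$.
\end{assumption}

Observed rewards are sub-Gaussian. We use this only through a constant $b\ge1$ such that
\begin{equation}\label{eq:moments}
\E\big[|r_h|^k\mid x_h,a_h\big]\le\tfrac12\,k!\,b^k\qquad\text{for all integers }k\ge2.
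\end{equation}
One can take $b=1$ for rewards in $[0,1]$, and $b=4(1+\sigma)$ for $\sigma$-sub-Gaussian rewards.\footnote{With $c=1+\sigma$, a $\sigma$-sub-Gaussian $r$ with mean in $[0,1]$ has $\E e^{|r|/c}\le2e^{1/c+\sigma^2/(2c^2)}\le2e$. Hence $\E|r|^k\le2e\,k!\,c^k\le\frac12k!\,(4c)^k$ for $k\ge2$.}

\paragraph{Learning objective.} Given $\Pi$, $d$ and $n$ episodes of interaction, the learner outputs a policy $\wt\pi$ and aims to make $\max_{\pi\in\Pi}V^\pi-V^{\wt\pi}$ small.

\paragraph{Notation.} We write $f_h$ for the coefficient of $z^h$ in a formal power series $f$. A sequence of rewards $R_1,R_2,\dots$ is identified with the series $R=\sum_{h\ge1}R_hz^h$, which has no constant term. Let $\D$ be the closed unit disc in $\mathbb C$, and for $\lambda\in\D^d$ put
\[
p_\lambda(z)=\prod_{k=1}^d(1-\lambda_kz)=\sum_{k=0}^d(-1)^k\alpha_k(\lambda)z^k,
\]
so that $\alpha_k$ is the $k$th elementary symmetric polynomial. The autoregression $R_h=\sum_{k=1}^d(-1)^{k+1}\alpha_k(\lambda)R_{h-k}$ then reads $(p_\lambda R)_h=0$.

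\section{Related work}

The closest work is \citet{dann2021}. The algorithms, the two upper bounds and Lemmas~\ref{lem:ar} and~\ref{lem:is} are theirs, and we reprove those two lemmas in essentially their way. Their proof also contains the observation that the extrapolation error obeys a recurrence of order $2d$, expressed through a block companion matrix. Evaluating many policies on uniformly random trajectories goes back to \citet{kearns2000}. Later work on agnostic RL studies the structure of the policy class and stronger access to the environment \citep{jia2023,krishnamurthy2025,li2025}. We know of no other proof of the low-rank theorem.

Our tools are classical. The correspondence between linear recurrences and rational generating functions is textbook material \citep[Chapter~4]{stanley2012}. Clearing the denominators of two rational functions and counting degrees is the usual proof that Pad\'e approximants are unique \citep{baker1996}; see \citet{batenkov2013} for the connection with Prony's method of fitting recurrences. Lemma~\ref{lem:ep} is a quantitative form of that uniqueness argument. \citet{mezzarobba2020} uses generating series and Cauchy's majorants to bound the rounding errors in a known recurrence, much as we do in our division step. What we add is the observation that the fitting objective of \citet{dann2021} directly controls the numerator of the error, even when the fitted recurrence is far from the true one.

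\section{Upper bound}\label{sec:upper}

Algorithm~\ref{alg:search} restates Algorithms~1 and~2 of \citet{dann2021} in the notation above. We make the length $m$ of the fitting window a parameter. Their choice is $m=3d$, which we read as $\min\{3d,H\}$ since an episode has only $H$ rewards. For deterministic policies our importance weights are the same as theirs. A complex $\wh\lambda$ may give a complex value estimate, so we compare real parts.

\begin{algorithm}[ht]
\caption{Policy search by autoregressive extrapolation \citep{dann2021}}\label{alg:search}
\begin{algorithmic}[1]
\State Sample $n$ episodes $(x^t_h,a^t_h,r^t_h)_{h\le H}$, $t=1,\dots,n$, with uniformly random actions.
\For{$\pi\in\Pi$}
\State Set $\wh R^\pi_h=\frac1n\sum_{t=1}^n r^t_h\prod_{j=1}^h\big(K\pi(a^t_j\mid x^t_j)\big)$ for $h=1,\dots,m$.
\State\label{line:fit}Let $\wh\lambda$ be any minimizer over $\D^d$ of $\Delta(\lambda)=\max_{d<h\le m}|(p_\lambda\wh R^\pi)_h|$ (with $\Delta=0$ if $m=d$).
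\State\label{line:predict}Define $\wt R^\pi$ by $\wt R^\pi_h=\wh R^\pi_h$ for $h\le d$ and $(p_{\wh\lambda}\wt R^\pi)_h=0$ for $h>d$.
\State Set $\wt V^\pi=\operatorname{Re}\sum_{h=1}^H\wt R^\pi_h$.
\EndFor
\State \textbf{Return} a policy $\wt\pi\in\Pi$ that maximizes $\wt V^\pi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
Suppose that Assumption~\ref{ass:rank} holds, $H\ge d$, $\min\{2d,H\}\le m\le H$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:search} satisfies
\[
V^{\wt\pi}\ \ge\ \max_{\pi\in\Pi}V^\pi-20\,b\,d\Big(\frac{3eH}{d}\Big)^{2d}s,
\qquad\text{where}\quad
s=\sqrt{\frac{K^m\log(2m|\Pi|/\delta)}{n}}.
\]
\end{theorem}

Taking $m=\min\{3d,H\}$ gives Theorem~1 of \citet{dann2021}. They state the error as $O\big(d^3(H/d)^{2d}\sqrt{K^{3d}\log(6d|\Pi|/\delta)/n}\big)$, where the $O(\cdot)$ suppresses a numerical constant in the base of the power. The explicit bound at the end of their proof (their Appendix~C.5), for rewards in $[0,1]$, is
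\[
4d^3\Big(\frac{128e^2H}{d}\Big)^{2d}\sqrt{\frac{8K^{3d}\log(6d|\Pi|/\delta)}{n}}.
\]
Our bound also has a constant in the base, $3e$ in place of $128e^2$, and it is smaller than theirs for all values of the parameters. Taking $m=\min\{2d,H\}$ further replaces $K^{3d}$ by $K^{2d}$.

The proof has three ingredients, all stated under the hypotheses of Theorem~\ref{thm:main}. The first says that the generating function of the expected rewards is rational.

\begin{lemma}[Autoregression]\label{lem:ar}
For $\pi\in\Pi$, let $\lambda^\pi$ list the nonzero eigenvalues of $T^\pi$ with multiplicity, padded with zeros to length $d$. Then $\lambda^\pi\in\D^d$, and $p_{\lambda^\pi}R^\pi$ is a polynomial of degree at most $d$.
\end{lemma}

The second says that its first $m$ coefficients are estimated well.

\begin{lemma}[Importance sampling]\label{lem:is}
If $s\le1$, then with probability at least $1-\delta$ we have $|\wh R^\pi_h-R^\pi_h|\le\frac52bs$ for all $\pi\in\Pi$ and $h\le m$.
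\end{lemma}

The third is deterministic. It concerns a single policy, so we drop the superscript $\pi$.

\begin{lemma}[Error propagation]\label{lem:ep}
Let $\lambda\in\D^d$. Suppose that $p_\lambda R$ is a polynomial of degree at most $d$ and that $|\wh R_h-R_h|\le\eta$ for $h\le m$. Then:
\begin{enumerate}
\item[(a)] $\Delta(\lambda)\le2^d\eta$.
\item[(b)] For every $\wh\lambda\in\D^d$ with $\Delta(\wh\lambda)\le2^d\eta$, the sequence $\wt R$ of Line~\ref{line:predict} satisfies
\[
\sum_{h=1}^H|\wt R_h-R_h|\le4d\Big(\frac{3eH}{d}\Big)^{2d}\eta .
\]
\end{enumerate}
\end{lemma}

The idea is to look at $N=p_\lambda\,p_{\wh\lambda}\,(\wt R-R)$. This is a polynomial of degree at most $2d$, so all its relevant coefficients lie inside the fitting window, where they are small. To recover $\wt R-R$ we multiply $N$ by $2d$ geometric series. This costs at most the number of monomials of degree below $H$ in $2d$ variables, which is the source of the factor $(H/d)^{2d}$. The details are in Appendix~\ref{app:proofs}.

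\paragraph{A controlled first transition.} If the learner also chooses an action at $x_0$, that action should be included in the importance weights. The proofs are unchanged except that $K^m$ becomes $K^{m+1}$. The window $m=\min\{2d,H\}$ then still gives $K^{m+1}\le K^{3d}$.

\section{Adaptive algorithms}

\citet{dann2021} also give a variant whose guarantee improves when the eigenvalues other than the leading one are well inside the disc. Order each $\lambda^\pi$ so that $\lambda^\pi_1=1$, which is possible because $T^\pi$ is stochastic, and set
\[
\Phi(\lambda)=\prod_{k=2}^d\ \sum_{j=0}^{H-1}|\lambda_k|^j .
\]
Fix $\eta\ge\frac52bs$. In Line~\ref{line:fit}, the variant minimizes $\Phi(\lambda)$ over those $\lambda\in\D^d$ with $\lambda_1=1$ and $\Delta(\lambda)\le2^d\eta$. If there are none, $\wh\lambda$ is arbitrary.

\begin{theorem}[Adaptive upper bound]\label{thm:adaptive}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\delta$ the output of this variant satisfies
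\[
V^{\wt\pi}\ \ge\ \max_{\pi\in\Pi}V^\pi-8d\,4^dH^2\,\eta\,\max_{\pi\in\Pi}\Phi(\lambda^\pi)^2 .
\]
\end{theorem}

The threshold in their Section~6 corresponds to $m=3d$, $b=1$ and $\eta=2d\,2^d\sqrt8\,s$. With this choice we obtain their Theorem~3, with $O(d^28^d)$ in place of $O(d(16e)^{2d})$. The proof is in Appendix~\ref{app:adaptive}.

\section{Conclusion}

The worst-case and the spectrum-adaptive upper bounds for agnostic RL in low-rank MDPs both follow from writing the extrapolation error as a rational function with a small numerator. The argument never compares the fitted eigenvalues with the true ones, so repeated or clustered eigenvalues need no special care. It leaves the exponent of $H$ unchanged, and we do not address the gap between that exponent and the lower bound of \citet{dann2021}.

\appendix

\section{Missing proofs from Section~\ref{sec:upper}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:ar}}

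The eigenvalues of a stochastic matrix lie in $\D$. The range $U$ of $T^\pi$ is an invariant subspace of dimension at most $d$, and the restriction of $T^\pi$ to $U$ has the same nonzero eigenvalues as $T^\pi$. By the Cayley--Hamilton theorem for this restriction, $\prod_{k=1}^d(T^\pi-\lambda^\pi_kI)$ vanishes on $U$. For $h>d$ the vector $(T^\pi)^{h-d}\mu_0$ lies in $U$, so
\[
(p_{\lambda^\pi}R^\pi)_h=\Big\langle\nu^\pi,\ \prod_{k=1}^d(T^\pi-\lambda^\pi_kI)\,(T^\pi)^{h-d}\mu_0\Big\rangle=0.
\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:is}}

We use Bernstein's inequality \citep[Theorem~2.10]{blm2013}: if $\E|Y|^k\le\frac12k!\,vc^{k-2}$ for all integers $k\ge2$, then for $L>0$ the mean of $n$ independent copies of $Y$ is within $\sqrt{2vL/n}+cL/n$ of $\E Y$ with probability at least $1-2e^{-L}$.

Fix $\pi$ and $h\le m$. The weight $W=\prod_{j=1}^h\big(K\pi(a_j\mid x_j)\big)\le K^m$ is the likelihood ratio of the first $h$ steps under $\pi$ to those under uniform actions. So under uniform actions $Y=Wr_h$ has mean $R^\pi_h$, and by \eqref{eq:moments},
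\[
\E|Y|^k\le K^{m(k-1)}\,\E\big[W|r_h|^k\big]\le\tfrac12\,k!\,b^kK^{m(k-1)} .
\]
Take $v=b^2K^m$, $c=bK^m$ and $L=\log(2m|\Pi|/\delta)$. The deviation is then at most $b(\sqrt2\,s+s^2)\le\frac52bs$, except with probability $\delta/(m|\Pi|)$. A union bound over $\pi$ and $h$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:ep}}

Write $p=p_\lambda$, $q=p_{\wh\lambda}$ and $\|f\|=\max_{h\le m}|f_h|$. Multiplying a series by $1-\zeta z$ with $\zeta\in\D$ at most doubles $\|\cdot\|$. Hence multiplying by $p$ or by $q$ increases it by a factor of at most $2^d$.

\medskip\noindent
(a) For $h>d$ we have $(pR)_h=0$, so $\Delta(\lambda)\le\|p(\wh R-R)\|\le2^d\eta$.

\medskip\noindent
(b) Both $pR$ and $q\wt R$ are polynomials of degree at most $d$ with no constant term. Therefore
\[
N=pq\,(\wt R-R)=p\cdot(q\wt R)-q\cdot(pR)
\]
is a polynomial of degree at most $2d$ with no constant term. The $h$th coefficient of $q(\wt R-\wh R)$ is $0$ for $h\le d$ and $-(q\wh R)_h$ for $d<h\le m$. In other words, $\|q(\wt R-\wh R)\|=\Delta(\wh\lambda)$, and so
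\[
\|N\|\le\|pq(\wt R-\wh R)\|+\|pq(\wh R-R)\|\le2^d\Delta(\wh\lambda)+4^d\eta\le2\cdot4^d\eta .
\]
Now divide by $pq$. With $(\zeta_1,\dots,\zeta_{2d})=(\lambda,\wh\lambda)$,
\[
\wt R-R=N\cdot\prod_{k=1}^{2d}\big(1+\zeta_kz+\zeta_k^2z^2+\cdots\big).
\]
The coefficients up to $z^H$ involve only the $N_j$ with $1\le j\le\min\{2d,H\}\le m$, and only the terms of the product with degree below $H$. Thus
\begin{equation}\label{eq:key}
\sum_{h=1}^H|\wt R_h-R_h|\ \le\ 2d\cdot2\cdot4^d\eta\sum_{\substack{j_1,\dots,j_{2d}\ge0\\ j_1+\dots+j_{2d}<H}}|\zeta_1|^{j_1}\cdots|\zeta_{2d}|^{j_{2d}} .
\end{equation}
Each term of the last sum is at most $1$. Since $H\ge d$, the number of terms is
\[
\binom{H-1+2d}{2d}\le\Big(\frac{e(H+2d)}{2d}\Big)^{2d}\le4^{-d}\Big(\frac{3eH}{d}\Big)^{2d}.
\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:main}}

If $s>1$, the error term exceeds $H$ and there is nothing to prove. Otherwise, work on the event of Lemma~\ref{lem:is} and put $\eta=\frac52bs$. By Lemma~\ref{lem:ar}, the hypotheses of Lemma~\ref{lem:ep} hold for every $\pi\in\Pi$ with $\lambda=\lambda^\pi$. Part~(a) shows that the minimizer in Line~\ref{line:fit} has $\Delta(\wh\lambda)\le\Delta(\lambda^\pi)\le2^d\eta$. Part~(b) then gives $|\wt V^\pi-V^\pi|\le4d(3eH/d)^{2d}\eta$. Since $\wt\pi$ maximizes $\wt V^\pi$,
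\[
\max_{\pi\in\Pi}V^\pi-V^{\wt\pi}\le2\max_{\pi\in\Pi}|\wt V^\pi-V^\pi|\le20\,b\,d\Big(\frac{3eH}{d}\Big)^{2d}s.
\tag*{$\square$}
\]

\section{Adaptive upper bound}\label{app:adaptive}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
As before, we may assume $s\le1$ and work on the event of Lemma~\ref{lem:is}. For each $\pi$, the point $\lambda^\pi$ is feasible by Lemmas~\ref{lem:ar} and~\ref{lem:ep}(a). Hence $\Delta(\wh\lambda)\le2^d\eta$, so that \eqref{eq:key} holds, and $\Phi(\wh\lambda)\le\Phi(\lambda^\pi)$. Enlarge the range of summation in \eqref{eq:key} to $\{0,\dots,H-1\}^{2d}$. The sum then factors as $H\Phi(\lambda^\pi)\cdot H\Phi(\wh\lambda)$, which gives
\[
|\wt V^\pi-V^\pi|\le4d\,4^dH^2\,\eta\,\Phi(\lambda^\pi)^2 .
\]
The suboptimality of $\wt\pi$ is at most twice the maximum of this quantity over $\Pi$.
\end{proof}

\end{document}
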